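\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Rr}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\obs}{\mathrm{obs}}

\begin{document}

\title[Density estimation along an arbitrary lineage]{Minimax density estimation along an arbitrary lineage of a bifurcating Markov chain}
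\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a bifurcating Markov chain, each probability $\theta$ on lineages has its own equilibrium density $\nu_\theta$. The uniform lineage gives the usual invariant density, and the old-pole lineage gives the density which describes cellular aging. For every $\theta$, we determine up to a power of $\log N$ the pointwise minimax risk for $\nu_\theta$ from a tree with $N$ leaves. We assume geometric forgetting at a rate $\rho<1$ along every lineage, bounded transition densities and anisotropic H\"older regularity, with large enough class constants for the lower bound. The state may be fully or partly observed. One thresholding estimator attains the rate without knowing $\rho$ or the regularity, up to the order of its kernel. On the class where the lineage densities have mean smoothness $\bar\beta$ in dimension $d$, the rate for the old pole is $N^{-r}$ with $1/r=2+d/\bar\beta+\log 2/\log(1/\rho)$, and no stationary $\theta$ but the uniform one allows the i.i.d.\ rate, however small $\rho$ is.
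\end{abstract}

\maketitle

\textbf{Keywords}: Adaptive estimation ; Bifurcating Markov chains ; Cellular aging ; Minimax rates ; R\'enyi divergence.

\textbf{Mathematics Subject Classification (2020)}: 62G07, 62C20, 62M05, 60J80, 92D25.

\section{\textsc{Introduction}}

Guyon (2007) \cite{Guyon} developed bifurcating Markov chains (BMC for short) in order to study aging in \emph{Escherichia coli}. One daughter of each bacterium inherits the old pole of its mother and the other the new pole, and they do not grow alike \cite{Stewart}. The model therefore has two transitions, $\Pp_1$ for the old pole and $\Pp_0$ for the new one.

Nonparametric estimation in this model was studied by Doumic \emph{et al.} \cite{DHKR}, Bitseki Penda \emph{et al.} \cite{BHO} and Bitseki Penda and Olivier \cite{BO}. Our starting point is the work of Bitseki Penda and Roche (2017) \cite{BR}. They estimate the invariant density $\nu$ of $\Qq=(\Pp_0+\Pp_1)/2$ on $\RR^d$, with a local bandwidth chosen by the method of Goldenshluger and Lepski \cite{GL11}. If the transition densities are bounded and the ergodicity rate satisfies $\rho<1/2$, their oracle inequality gives the i.i.d.\ rate $N^{-\bar\beta/(2\bar\beta+d)}$ up to a logarithm. For slower mixing, see the central limit theorems of \cite{BD} and, on a finite state space, the reweighted estimators of \cite{RochRohe}.

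The density $\nu$ says nothing about aging, since it is unchanged when $\Pp_0$ and $\Pp_1$ are both replaced by $\Qq$. Aging is described by the equilibria reached along the old-pole and the new-pole lineages \cite{Rang,Wang}, that is, by the invariant laws of $\Pp_1$ and of $\Pp_0$. If the two daughters survive with different probabilities, the relevant law is invariant for an unequal mixture $(1-p)\Pp_0+p\Pp_1$ \cite{DM}. All these laws are of the form $\nu_\theta$, where $\theta$ is a probability on the set of lineages. Unless $p=1/2$, the lineages which are typical for $\theta$ make up a vanishing fraction of the tree. How well can $\nu_\theta$ be estimated under assumptions of the kind made in \cite{BR}?

We answer this question for every $\theta$ and every $\rho<1$, up to a power of $\log N$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). We assume that the chain forgets its initial state at rate $\rho$ along each lineage, and that the transition densities of the observed trait are bounded. Suppose also that the equilibrium densities of all lineages are H\"older with mean smoothness $\bar\beta$. When $\rho\le1/\sqrt2$, the minimax risk is then
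\begin{equation}\label{eq:intro}
\max_{k,\;A\subset\{0,1\}^k}\ \theta(A)\,\min\big\{\rho^k,\ N_A^{-\bar\beta/(2\bar\beta+d)}\big\},
\end{equation}
where $N_A$ is the number of leaves whose last $k$ divisions follow a pattern in $A$. When $\rho>1/\sqrt2$ there is a second explicit term, caused by the fluctuations of common ancestors. For the invariant density of $(1-p)\Pp_0+p\Pp_1$ and a tree with $N=2^n$ leaves, the rate is $\max(N^{-r},\rho^n)$, where $r$ solves
\begin{equation}\label{eq:intro2}
\frac1r=2+\frac d{\bar\beta}+\frac{D_{1/(1-r)}(p)}{\log(1/\rho)} .
\end{equation}
Here $D_q(p)$ is the R\'enyi divergence of order $q$ between a $p$-coin and a fair coin. For the old pole it equals $\log 2$. Thus the pole history acts as an additional coordinate, of smoothness $\log_2(1/\rho)$. On this class the i.i.d.\ rate of \cite{BR} is exceptional: it is lost for every stationary $\theta$ other than the uniform one. We also treat the smaller class where the transition densities themselves are H\"older. There the old-pole exponent is given by $1/r=2+\max\{d/\bar\beta,\log2/\log(1/\rho)\}$, with a change of regime at $\rho=2^{-\bar\beta/d}$. The same estimator is used in all cases.

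The closest earlier result that we know is due to Hu and Wager (2023) \cite{HW}, and concerns off-policy evaluation along trajectories of a partially observed Markov decision process. They estimate a long-run mean reward by weighting a truncated history, and prove optimality given only a mixing time and a bound on the ratio of the two policies. In our notation their exponent for a deterministic policy is $1/r=2+\log2/\log(1/\rho)$. We borrow from them the truncation of the history, and the idea of a hidden counter in the lower bound. What is added here is the rate for each individual $\theta$, where a finite R\'enyi order replaces the worst likelihood ratio, together with the smoothing, the dependence created by the tree, and a lower bound which persists when the state is fully observed.

The estimator cuts the set of histories into polynomially many (in $n$) blocks, and applies soft thresholding \cite{DJ} in a tensor-product decomposition, as in \cite{Neumann}. The main difficulty is that the noise level of a block depends on the unknown $\rho$. We deal with it by attaching to each history a critical value of $\rho$, computed from $\theta$ alone. The lower bound rests on an exponential moment for percolation on the tree. The energy which controls it is that of Lyons \cite{Lyons}, and the moment computation follows the pattern of Khasminskii's lemma \cite{Khas}. To pass to fully observed chains we encode the hidden state by a random partition, in the spirit of \cite{RR}.

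The model is described in Section~\ref{sec:def}. Section~\ref{sec:est} contains the estimator and the main theorems. Explicit rates are derived in Section~\ref{sec:ex}, and Section~\ref{sec:proofs} gathers the proofs.

\section{Definitions}\label{sec:def}

Let $\GG_m=\{0,1\}^m$, $\TT_m=\GG_0\cup\dots\cup\GG_m$ and $\TT=\bigcup_m\GG_m$. The daughters of the cell $u$ are $u0$ and $u1$. Throughout, $n\ge2$ is the last observed generation and $N=|\GG_n|=2^n$.

\subsection{Bifurcating Markov chain \cite{Guyon}}

\begin{defi}
Let $E$ be a standard Borel space and $\Pp$ a Markov kernel from $E$ to $E^2$. A process $(\xi_u,u\in\TT)$ is a BMC with transition $\Pp$ if, given $\Ff_m=\sigma(\xi_u,u\in\TT_m)$, the pairs $(\xi_{u0},\xi_{u1})$, $u\in\GG_m$, are independent with laws $\Pp(\xi_u,\cdot)$.
\end{defi}

The marginals of $\Pp$ are denoted by $\Pp_0$ and $\Pp_1$. The law of $\xi_\emptyset$ is arbitrary, and sisters may be dependent. We observe the labelled family of traits
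\[
X_u=\chi(\xi_u),\qquad u\in\TT_n,
\]
where $\chi:E\to\RR^d$ is measurable. The chain is \emph{fully observed} if $E=\RR^d$ and $\chi$ is the identity, which is the setting of \cite{BR}. A general $\chi$ allows for hidden variables, such as accumulated damage, and for measurement errors.

\subsection{The equilibrium of a lineage}

The \emph{history} of $u=(u_1,\dots,u_m)$ is the reversed word $\bar u=(u_m,\dots,u_1)$, so that the most recent division comes first. For a word $w=(w_1,\dots,w_k)$, of length $|w|=k$, put $\Pp_w=\Pp_{w_k}\cdots\Pp_{w_1}$. Given $\xi_\emptyset$, the law of $\xi_u$ is $\Pp_{\bar u}(\xi_\emptyset,\cdot)$. A \emph{lineage} is an infinite history $\omega=(\omega_1,\omega_2,\dots)$, and $\omega|k$ denotes its first $k$ letters. We write $\osc f=\sup f-\inf f$.

\begin{assumption}[Geometric ergodicity along lineages]\label{hyp:erg}
There are $\rho\in(0,1)$ and $M\ge1$ such that $\osc(\Pp_wf)\le M\rho^{|w|}\osc f$ for every word $w$ and every bounded measurable $f$.
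\end{assumption}

\begin{assumption}[Bounded densities]\label{hyp:dens}
For $i\in\{0,1\}$ and $\xi\in E$, the law of $\chi$ under $\Pp_i(\xi,\cdot)$ has a Lebesgue density $p_i(\xi,\cdot)\le L$.
\end{assumption}

Assumption~\ref{hyp:erg} holds with $M=1$ if $\Pp_0$ and $\Pp_1$ each satisfy a Doeblin condition with mass $1-\rho$. By averaging over $w$, it implies the uniform geometric ergodicity of $\Qq$ at rate $\rho$.

For $k'\ge k$, the law $\Pp_{\omega|k'}(\xi,\cdot)$ is a mixture of the laws $\Pp_{\omega|k}(\xi',\cdot)$. Hence it converges in total variation to a law $\Pi_\omega$ which does not depend on $\xi$, and $\Pi_\omega=\Pi_{(\omega_{k+1},\omega_{k+2},\dots)}\Pp_{\omega|k}$. Let $\nu_\omega$ be the density of $\chi$ under $\Pi_\omega$. It is a mixture of the densities $p_{\omega_1}(\xi,\cdot)$. For a given probability $\theta$ on lineages, the target is
\[
\nu_\theta=\int\nu_\omega\,\theta(d\omega).
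\]
If the letters are i.i.d.\ with $\theta(\omega_1=1)=p$, we write $\theta=\theta^{(p)}$. Then $\nu_\theta$ is the density of the trait under the invariant law of $(1-p)\Pp_0+p\Pp_1$. The case $p=1/2$ is the tagged branch of \cite{Guyon,BR}, and $p=1$ is the old pole.

For $A\subset\{0,1\}^m$ and $j\ge0$ we set
\[
\theta_j(A)=\theta\{\omega:(\omega_{j+1},\dots,\omega_{j+m})\in A\},\qquad \theta(A)=\theta_0(A).
\]
We omit braces for single words, and write $\nu_\theta(\varphi)=\int\varphi\,\nu_\theta$.

\section{Estimation of the density $\nu_\theta$}\label{sec:est}

\subsection{Definition of the estimators}

Fix $x\in\RR^d$ and let $D=x+(-1,1)^d$. For a word $w$ of length $k\le n$, exactly $2^{n-k}$ cells of $\GG_n$ have a history which begins with $w$. Their empirical mean is
\[
\widehat\nu_w(\varphi)=2^{k-n}\sum_{u\in\GG_n:\ \bar u|k=w}\varphi(X_u).
\]

\begin{assumption}[Kernel]\label{hyp:kernel}
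The function $K:\RR\to\RR$ is bounded and supported in $(-1,1)$, with $\int K=1$ and $\int y^iK(y)dy=0$ for $1\le i\le\ell$.
\end{assumption}

For $h\in(0,1]^d$ put $|h|=h_1\cdots h_d$ and $K_h(y)=|h|^{-1}\prod_iK((x_i-y_i)/h_i)$.

Let $\beta\in(0,\ell]^d$, and let $m_i$ be the largest integer strictly below $\beta_i$. We denote by $\Sigma(\beta,L)$ the set of functions $f$ such that, on $D$, $|f|\le L$ and each $\partial_i^{m_i}f$ exists and is $(\beta_i-m_i)$-H\"older in the $i$th variable with constant $L$.

\begin{assumption}[Regularity]\label{hyp:reg}
One of the following holds.
\begin{itemize}
\item[(R1)] $\nu_\omega\in\Sigma(\beta,L)$ for every lineage $\omega$.
\item[(R2)] $p_i(\xi,\cdot)\in\Sigma(\beta,L)$ for every $i$ and $\xi$.
\end{itemize}
\end{assumption}

Condition (R2) implies (R1). The value $\nu_\theta(x)$ is always computed with the regular versions. With $\bar\beta$ the harmonic mean of the $\beta_i$, we set
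\[
\alpha=\sum_{i=1}^d\frac1{\beta_i}=\frac d{\bar\beta},\qquad
\gamma=\frac1{2+\alpha},\qquad
\Delta=\frac{\log2}{\log(1/\rho)},\qquad
\kappa=\begin{cases}2+\alpha&\text{under (R1)},\\ 2&\text{under (R2)}.\end{cases}
\]
Thus $N^{-\gamma}$ is the i.i.d.\ rate.

Fix $(M,\rho,L,\beta)$ and one of (R1), (R2). Let $\Mm$ be the class of all models which satisfy Assumptions~\ref{hyp:erg}, \ref{hyp:dens} and~\ref{hyp:reg}, and let $\Mm^{\obs}$ be the subclass of fully observed models. The minimax risk is
\[
\Rr_n(\theta)=\inf_{T}\ \sup_{\Mm}\ \EE\big[(T-\nu_\theta(x))^2\big]^{1/2},
\]
where $T$ ranges over measurable functions of $(X_u,u\in\TT_n)$. Replacing $\Mm$ by $\Mm^\obs$ defines $\Rr_n^\obs(\theta)\le\Rr_n(\theta)$. Unless we say otherwise, $c$ and $C$ are positive constants which depend only on $(M,\rho,L,\beta,d,K)$. In particular they do not depend on $n$ or $\theta$.

\subsection{Bias-variance decomposition}

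For a single lineage there are two tuning parameters, the bandwidth and the depth.

\begin{prop}\label{prop:BV}
Under Assumptions~\ref{hyp:erg} to~\ref{hyp:reg}, for every lineage $\omega$, every $k\le n$ and every $h\in(0,1]^d$ with $2^{n-k}|h|\ge1$,
\[
\EE\big[(\widehat\nu_{\omega|k}(K_h)-\nu_\omega(x))^2\big]\le C\Big(\sum_{i=1}^dh_i^{2\beta_i}+\rho^{2k}+\frac1{2^{n-k}|h|}\Big).
\]
\end{prop}

For a general $\theta$ the best depth varies with the history. If $A\subset\{0,1\}^k$, the number of leaves whose history begins in $A$ is $N_A=2^{n-k}|A|$. Ignoring the information at depth $k$ on $A$ costs $\theta(A)\rho^k$, while using it requires an estimate based on $N_A$ cells. The worst of these trade-offs is
\begin{equation}\label{eq:Phi}
\Phi_n=\max_{0\le k\le n}\ \max_{A\subset\{0,1\}^k}\ \theta(A)\,\rho^k\min\big\{1,(\rho^{\kappa k}N_A)^{-\gamma}\big\}.
\end{equation}
Here and below, maxima are over nonempty sets $A$. Under (R1) this is \eqref{eq:intro}. The same trade-off occurs for the ancestors $j$ generations above the leaves, whose fluctuations are damped by $\rho^j$. For $\varrho\in(0,1]$, put
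\begin{equation}\label{eq:Psi}
\Psi_n(\varrho)=\max_{0\le j\le k\le n}\ \max_{A\subset\{0,1\}^{k-j}}\ \theta_j(A)\min\big\{\varrho^k,\ \varrho^j(2^{n-k}|A|)^{-1/2}\big\}.
\end{equation}
The rate of estimation will be
\[
\varepsilon_n(\theta)=\max\{\Phi_n,\Psi_n(\rho)\}.
\]
Taking for $A$ the empty word alone gives
\begin{equation}\label{eq:trivial}
\Phi_n\ge N^{-\gamma},\qquad \Psi_n(\varrho)\ge\varrho^j2^{(j-n)/2}\quad(0\le j\le n).
\end{equation}

\begin{rk}
If $2\rho^2\le1$, then $\varepsilon_n(\theta)=\Phi_n$. Indeed, given $(j,k,A)$, the set $A'=\{0,1\}^j\times A$ satisfies $\theta(A')=\theta_j(A)$ and $\rho^j(2^{n-k}|A|)^{-1/2}\le N_{A'}^{-1/2}$. It remains to use $\kappa\ge2$ and $\gamma\le1/2$.
\end{rk}

\subsection{Selection rule}

The following construction uses only $\theta$, $n$, $x$ and $K$.

\emph{Ancestral noise.} For $W:\{0,1\}^k\to[0,\infty)$ and $j\le k$, let $W^{(j)}(z)=\sum_{|z'|=j}W(z'z)$, where $|z|=k-j$. With norms taken for the counting measure, define
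\[
G_\varrho(W)^2=2^{k-n}\sum_{j=1}^k\varrho^{2j}\|W^{(j)}\|_2^2+\|W\|_1^2\sum_{j=k+1}^n2^{j-n}\varrho^{2j}.
\]
This is nondecreasing in $\varrho$. We write $G_\varrho(A)$ when $W(w)=\theta(w)\one_A(w)$.

\emph{Critical values.} Order the words of length $k-j$ by decreasing $\theta_j$, breaking ties lexicographically. For $|w|=k$, let $R_j(w)\ge1$ be the rank of $(w_{j+1},\dots,w_k)$ in this order. We call $w$ \emph{$\varrho$-light} if
\begin{equation}\label{eq:light}
2^{n-k}\varrho^{2(k-j)}R_j(w)\ge1\qquad\text{for all }1\le j\le k.
\end{equation}
This property persists when $\varrho$ increases, and it always holds for $\varrho=1$. Let $\varrho(w)$ be the smallest $\varrho\in\{1/n,2/n,\dots,1\}$ for which it holds.

\emph{Blocks.} A block is a nonempty set of the form
\[
A=\big\{w\in\{0,1\}^k:\ 2^{-i-1}<\theta(w)\le2^{-i},\ \varrho(w)=\varrho_A\big\},
\]
with $0\le k\le n$, $0\le i\le2n$ and $\varrho_A\in\{1/n,\dots,1\}$. There are at most $Cn^3$ blocks.

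\emph{Coefficients.} Put $\phi_0=K$ and $\phi_i(y)=2^iK(2^iy)-2^{i-1}K(2^{i-1}y)$ for $i\ge1$. For $l\in\{0,\dots,n\}^d$, let $\varphi_l(y)=\prod_i\phi_{l_i}(x_i-y_i)$ and $|l|=\sum_il_i$. The sum $\varphi^*=\sum_l\varphi_l$ is $K_h$ with $h=(2^{-n},\dots,2^{-n})$. Let $w^-$ be $w$ without its last letter, with the convention $\widehat\nu_{w^-}=0$ for the empty word. For a block $A$, set
\begin{gather*}
\widehat b_{A,l}=\sum_{w\in A}\theta(w)\big(\widehat\nu_w(\varphi_l)-\widehat\nu_{w^-}(\varphi_l)\big),\qquad b_{A,l}=\EE\,\widehat b_{A,l},\\
\sigma_{A,l}=\theta(A)\big(2^{|l|}/N_A\big)^{1/2},\qquad V_{A,l}=n^2\big(\sigma_{A,l}+G_{\varrho_A}(A)\big).
\end{gather*}
The estimator is
\begin{equation}\label{eq:est}
\widetilde\nu_\theta(x)=\sum_{(A,l):\ 2^{|l|}\le N_A}\operatorname{sign}(\widehat b_{A,l})\,\big(|\widehat b_{A,l}|-V_{A,l}\big)_+ .
\end{equation}

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{hyp:erg} to~\ref{hyp:kernel}, for every $\theta$ and $n\ge2$,
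\begin{equation}\label{eq:oracle}
\EE\big[(\widetilde\nu_\theta(x)-\nu_\theta(\varphi^*))^2\big]^{1/2}\le Cn^2\sum_{A,l}\min\{|b_{A,l}|,\sigma_{A,l}\}+Cn^{d+6}\Psi_n(\rho).
\end{equation}
If Assumption~\ref{hyp:reg} also holds, in either form, then
\begin{equation}\label{eq:upper}
\EE\big[(\widetilde\nu_\theta(x)-\nu_\theta(x))^2\big]^{1/2}\le Cn^{d+6}\varepsilon_n(\theta).
\end{equation}
\end{thm}

\subsection{Optimality}

\begin{thm}\label{thm:lower}
There is $L_0=L_0(\beta,d)$ with the following property. Let $\rho\in(0,1)$, $M\ge3$ and $L\ge L_0$. Under either \textup{(R1)} or \textup{(R2)}, for every $\theta$ and $n\ge2$,
\[
c\,n^{-3-\Delta/2}\,\varepsilon_n(\theta)\ \le\ \Rr_n^\obs(\theta)\ \le\ \Rr_n(\theta)\ \le\ C\,n^{d+6}\,\varepsilon_n(\theta).
\]
\end{thm}

Since $n=\log_2N$, the estimator \eqref{eq:est} is minimax up to a power of $\log N$, simultaneously over all these classes. Observing the whole state gains at most such a power.

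\begin{rk}
We have not optimized the logarithms, and the factor $n^2$ in the threshold is meant for the proof rather than for practice. The fully observed chains used in the lower bound have conditionally independent sisters and bounded transition densities. When $\rho<1/2$ they satisfy all the assumptions that \cite{BR} makes on the chain. They do exploit the fact that, as in \cite{BR}, there is no condition on the tails. The theorem does not cover smaller classes, such as smooth transitions on a fixed compact set, in which $\Pp_0$ and $\Pp_1$ can themselves be learned. For partly observed chains, a bounded trait and a finite hidden variable suffice for the lower bound.
\end{rk}

\section{Examples}\label{sec:ex}

\subsection{Bifurcating autoregressive processes}

Let $\xi_{ui}=f_i(\xi_u)+\zeta_{ui}$ in $\RR^d$, where the pairs $(\zeta_{u0},\zeta_{u1})$ are i.i.d., as in \cite{BO,BR}. Assume that $f_0,f_1$ are bounded, and that the marginal noise densities $g_0,g_1$ are positive, continuous, bounded and $\beta$-H\"older on $\RR^d$. Then $\inf_\xi g_i(y-f_i(\xi))>0$ for all $y$, which gives a Doeblin condition. Assumptions~\ref{hyp:erg}, \ref{hyp:dens} and (R2) hold, so Theorem~\ref{thm:upper} applies with no regularity of $f_0,f_1$. It also applies to the density of the measured trait when i.i.d.\ measurement errors are added, by including the error in the state.

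\subsection{The old pole and biased lineages}

In the rest of this section, $M\ge3$ and $L\ge L_0$. We write $a_n\approx b_n$ if $n^{-C}\le a_n/b_n\le n^C$ for some $C$ and all large $n$, and constants may depend on $\theta$. For $q>1$, let
\[
D_q(p)=\log2+\frac{\log(p^q+(1-p)^q)}{q-1}\in[0,\log2].
\]
This R\'enyi divergence is continuous and nondecreasing in $q$. Hence there is a unique $r_\kappa(p)\in(0,1/\kappa]$ which solves
\begin{equation}\label{eq:r}
\frac1r=\kappa+\frac{D_{1/(1-r)}(p)}{\log(1/\rho)}.
\end{equation}

\begin{cor}\label{cor:bern}
For every $p\in[0,1]$ and $\rho\in(0,1)$,
\[
\Rr_n^\obs(\theta^{(p)})\approx\Rr_n(\theta^{(p)})\approx\max\big\{N^{-\gamma},\ N^{-r_\kappa(p)},\ \rho^n\big\}.
\]
\end{cor}

Under (R1) we have $r_\kappa(p)\le\gamma$, and \eqref{eq:r} is \eqref{eq:intro2}.

\begin{cor}\label{cor:pole}
Let $\theta$ be the point mass at a lineage, for instance the old pole, and let $\rho\in(0,1)$. Then
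\[
\Rr_n^\obs(\theta)\approx\Rr_n(\theta)\approx
\begin{cases}N^{-1/(2+\alpha+\Delta)}&\text{under \textup{(R1)}},\\ N^{-1/(2+\max(\alpha,\Delta))}&\text{under \textup{(R2)}}.\end{cases}
\]
Under \textup{(R1)} there is no logarithm for $\Rr_n$: we have $c\le N^{1/(2+\alpha+\Delta)}\Rr_n(\theta)\le C$.
\end{cor}

For $d=1$, $\beta=2$ and $\rho=1/2$, the exponent is $2/5$ for the tagged branch. For the old pole it is $2/7$ under (R1) and $1/3$ under (R2). In the proof of the last lower bound, one of the two models has i.i.d.\ traits. Under (R1), an aging effect of size $cN^{-1/(2+\alpha+\Delta)}$ on the density can therefore be impossible to tell reliably from a complete absence of inheritance.

\subsection{Other lineages}

\begin{cor}\label{cor:stat}
Let $\theta$ be shift-invariant with entropy rate $\mathsf h$. Then
\[
\limsup_{n\to\infty}\frac{\log(1/\Rr_n^\obs(\theta))}{\log N}\le\Big(\kappa+\frac{\log2-\mathsf h}{\log(1/\rho)}\Big)^{-1}.
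\]
In particular, under \textup{(R1)}, the risk exceeds the i.i.d.\ rate by a power of $N$ for every $\rho\in(0,1)$ and every shift-invariant $\theta\ne\theta^{(1/2)}$.
\end{cor}

\begin{rk}
The terms $0<j<n$ in \eqref{eq:Psi} cannot be dropped. Let $n$ be a multiple of $10$, let the first $n/2$ letters be uniform under $\theta$, and let all others equal $1$. This describes a colony grown for $n/2$ generations from an old cell. Take (R2), $\gamma\ge1/4$ and $\rho=2^{-1/8}$. Then $\theta(A)\le\min(1,N^{-1/2}N_A)\le(N^{-1/2}N_A)^\gamma$, so $\Phi_n\le N^{-1/8}=\rho^n$. On the other hand, $j=n/2$ and $k=9n/10$ give $\Psi_n(\rho)\ge N^{-9/80}$.
\end{rk}

\section{Proofs}\label{sec:proofs}

For a bounded integrable $\varphi$, let $\|\varphi\|_*=\sup_{i,\xi}|\int\varphi\,p_i(\xi,\cdot)|\le L\|\varphi\|_1$. Applying Assumption~\ref{hyp:erg} to the function $\Pp_{w_1}(\varphi\circ\chi)$ gives
\begin{equation}\label{eq:osc}
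\osc\Pp_w(\varphi\circ\chi)\le2M\rho^{|w|-1}\|\varphi\|_*,\qquad |w|\ge1.
\end{equation}
If both $\bar u$ and $\omega$ begin with $w$, then $\EE\varphi(X_u)$ and $\nu_\omega(\varphi)$ are averages of $\Pp_w(\varphi\circ\chi)$. Both are also bounded by $\|\varphi\|_*$ when $u\in\GG_n$. Therefore, for $0\le k\le n$,
\begin{equation}\label{eq:bias}
|\EE\,\widehat\nu_{\omega|k}(\varphi)|\le\|\varphi\|_*,\qquad|\EE\,\widehat\nu_{\omega|k}(\varphi)-\nu_\omega(\varphi)|\le C\rho^k\|\varphi\|_*.
\end{equation}
Taylor's formula, used in one variable at a time, shows that for $f\in\Sigma(\beta,L)$
\begin{equation}\label{eq:taylor}
\Big|\int K_hf-f(x)\Big|\le C\sum_ih_i^{\beta_i},\qquad
\Big|\int\varphi_lf\Big|\le C\min_i2^{-l_i\beta_i}\le C2^{-|l|/\alpha}.
\end{equation}
For the second bound, note that $\phi_{l_i}$ is orthogonal to polynomials of degree at most $\ell$ when $l_i\ge1$, and that $|l|\le\alpha\max_il_i\beta_i$.

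\subsection{The upper bound}

We begin with a Bernstein-type inequality. As in \cite{BDG,BHO,BR} we condition on successive generations, but the cells now carry weights which depend on their histories.

\begin{lem}\label{lem:bern}
Suppose that Assumptions~\ref{hyp:erg} and~\ref{hyp:dens} hold. Let $k\le n$, $W:\{0,1\}^k\to[0,\infty)$, and let $\varphi$ be bounded and integrable. Put $Z=\sum_wW(w)\widehat\nu_w(\varphi)$ and
\[
U=2^{(k-n)/2}\|W\|_2\|\varphi\|_2+2^{k-n}\|W\|_\infty\|\varphi\|_\infty+G_\rho(W)\|\varphi\|_1 .
\]
Then $\PP(|Z-\EE Z|>tU)\le4e^{-ct}$ for all $t\ge1$.
\end{lem}

\begin{proof}
We have $Z=\sum_{u\in\GG_n}m_u\varphi(X_u)$ with $m_u=2^{k-n}W(\bar u|k)$. Given $\Ff_{n-1}$, the variable $Z-\EE[Z|\Ff_{n-1}]$ is a sum of independent centered terms, one for each pair of sisters. Each term is bounded by $4\cdot2^{k-n}\|W\|_\infty\|\varphi\|_\infty$. The sum of their variances is at most
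\[
2L\|\varphi\|_2^2\sum_um_u^2=2L\,2^{k-n}\|W\|_2^2\|\varphi\|_2^2 .
\]
By Bernstein's inequality, $\PP(|Z-\EE[Z|\Ff_{n-1}]|>tU/2)\le2e^{-ct}$.

Let $1\le j\le n$. For $v\in\GG_{n-j}$, let $m_v$ be the sum of $m_u$ over the descendants $u\in\GG_n$ of $v$. By the Markov property and \eqref{eq:osc},
\[
\EE[Z|\Ff_{n-j}]=\sum_{v\in\GG_{n-j}}f_v(\xi_v),\qquad\osc f_v\le C\rho^jm_v\|\varphi\|_1 .
\]
Let $\Ff_{-1}$ be trivial. Given $\Ff_{n-j-1}$, the contributions of different pairs of sisters are independent; for $j=n$ there is only one term. By Hoeffding's lemma, $\EE[Z|\Ff_{n-j}]-\EE[Z|\Ff_{n-j-1}]$ is conditionally sub-Gaussian, with the deterministic variance factor $C\|\varphi\|_1^2\rho^{2j}\sum_vm_v^2$.

If $j\le k$, then $m_v=2^{k-n}W^{(j)}(z)$ with $z=\bar v|(k-j)$, and each $z$ corresponds to $2^{n-k}$ cells $v$. So $\sum_vm_v^2=2^{k-n}\|W^{(j)}\|_2^2$. If $j>k$, then $m_v=2^{j-n}\|W\|_1$ and $\sum_vm_v^2=2^{j-n}\|W\|_1^2$. Summing over $j$, we see that $\EE[Z|\Ff_{n-1}]-\EE Z$ is sub-Gaussian with variance factor $C\|\varphi\|_1^2G_\rho(W)^2$. Its modulus exceeds $tU/2$ with probability at most $2e^{-ct^2}$.
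\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BV}]
The bias is bounded by \eqref{eq:bias} and \eqref{eq:taylor}. For the variance, integrate the tail in Lemma~\ref{lem:bern}, with $\varphi=K_h$ and $W$ the indicator of $\omega|k$. Here $G_\rho(W)^2\le2^{k-n}/(1-\rho^2)+2\rho^{2k}$, so that $U^2\le C(2^{n-k}|h|)^{-1}+C\rho^{2k}$.
\end{proof}

The next lemma is the reason for the definition \eqref{eq:light}. Light words have little ancestral noise, and the other words have little mass.

\begin{lem}\label{lem:light}
Let $\varrho\in(0,1]$, $k\le n$ and $A\subset\{0,1\}^k$.
\begin{itemize}
\item[(i)] If every word of $A$ is $\varrho$-light, then $G_\varrho(A)\le(n+1)\Psi_n(\varrho)$.
\item[(ii)] If no word of $A$ is $\varrho$-light, then $\theta(A)\varrho^k\le n\Psi_n(\varrho)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $1\le j\le k$. Let $z_R$ be the word of length $k-j$ which has rank $R$ for $\theta_j$, and let $B_R=\{z_1,\dots,z_R\}$. Then $\theta_j(B_R)\ge R\,\theta_j(z_R)$.

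(i) Let $W=\theta\one_A$. We have $W^{(j)}(z_R)\le\theta_j(z_R)$, and $W^{(j)}(z_R)=0$ unless $2^{n-k}\varrho^{2(k-j)}R\ge1$. For such an $R$, the minimum in \eqref{eq:Psi} for the triple $(j,k,B_R)$ is its second entry. Hence
\[
2^{k-n}\varrho^{2j}\theta_j(z_R)^2\le\Psi_n(\varrho)^2/R .
\]
Summing over $R\le2^n$ and over $j$ bounds the first part of $G_\varrho(A)^2$ by $n(n+1)\Psi_n(\varrho)^2$. By \eqref{eq:trivial}, the second part is at most $n\Psi_n(\varrho)^2$.

(ii) The words $z_R$ with $2^{n-k}\varrho^{2(k-j)}R<1$, if there are any, form a set $B_{R'}$ for which the minimum in \eqref{eq:Psi} is $\varrho^k$. So the words $w$ which violate \eqref{eq:light} at the index $j$ have $\theta$-mass $\theta_j(B_{R'})\le\varrho^{-k}\Psi_n(\varrho)$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Psi=\Psi_n(\rho)$. By \eqref{eq:trivial}, $\Psi\ge\max(2^{-n/2},\rho^n)$. Let $\bar\rho$ be the smallest point of $\{1/n,\dots,1\}$ which is at least $\rho$. Then
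\[
\Psi_n(\bar\rho)\le(\bar\rho/\rho)^n\Psi\le e^{1/\rho}\Psi .
\]

\emph{Step 1: the coefficients add up to the target.} Since $\sum_l\varphi_l=\varphi^*$,
\[
\sum_{A,l}b_{A,l}=\sum_{k=0}^n\ \sum_{|w|=k,\ \theta(w)>2^{-2n-1}}\theta(w)\,\EE\big[\widehat\nu_w(\varphi^*)-\widehat\nu_{w^-}(\varphi^*)\big].
\]
The omitted words of each length have mass at most $2^{-n}$, and $\|\varphi^*\|_*\le C$. Restoring them changes the sum by at most $Cn2^{-n}$. The complete sum telescopes to $\sum_{|w|=n}\theta(w)\EE\,\widehat\nu_w(\varphi^*)$, which is within $C\rho^n$ of $\nu_\theta(\varphi^*)$ by \eqref{eq:bias}. Thus
\begin{equation}\label{eq:sum}
\Big|\sum_{A,l}b_{A,l}-\nu_\theta(\varphi^*)\Big|\le C\Psi .
\end{equation}

\emph{Step 2: the noise.} Let $A$ be a block of words of length $k$, let $2^{|l|}\le N_A$, and put $W=\theta\one_A$. The values of $\theta$ on $A$ differ by a factor of at most $2$, so
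\[
\|W\|_\infty\le2\theta(A)/|A|,\qquad\|W\|_2^2\le2\theta(A)^2/|A| .
\]
Moreover $\|\varphi_l\|_1\le C$ and $\|\varphi_l\|_2^2+\|\varphi_l\|_\infty\le C2^{|l|}$. The quantity $U$ of Lemma~\ref{lem:bern} is therefore at most $C(\sigma_{A,l}+G_\rho(A))$.

For $k=0$ the lemma applies directly to $\widehat b_{A,l}$. For $k\ge1$ we have $\widehat\nu_w-\widehat\nu_{w^-}=(\widehat\nu_w-\widehat\nu_{w'})/2$, where $w'$ is $w$ with its last letter flipped. Flipping the last letter in $W$ does not change $U$, so we may apply the lemma twice. It follows that, outside an event of probability at most $Cn^{d+3}e^{-cn^2}$,
\begin{equation}\label{eq:good}
|\widehat b_{A,l}-b_{A,l}|\le n^2\big(\sigma_{A,l}+G_\rho(A)\big)\quad\text{whenever }2^{|l|}\le N_A .
\end{equation}
We always have $|\widetilde\nu_\theta(x)-\nu_\theta(\varphi^*)|\le Cn^{d+3}2^n$. So the exceptional event contributes at most $C2^{-n}\le C\Psi^2$ to the mean squared error.

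\emph{Step 3: one coefficient.} Assume \eqref{eq:good}, and drop the indices $(A,l)$. By \eqref{eq:bias},
\begin{equation}\label{eq:b}
|b|\le C\theta(A)\rho^k\|\varphi_l\|_*\le C\theta(A)\rho^k .
\end{equation}
Let $\widetilde b$ be the corresponding term of \eqref{eq:est}, or $0$ if $2^{|l|}>N_A$. In the latter case $\sigma>\theta(A)$, so $|\widetilde b-b|\le C\min(|b|,\sigma)$.

Suppose now that $2^{|l|}\le N_A$. If $|\widehat b-b|\le V$, then $\widetilde b$ lies between $0$ and $b$, and within $2V$ of $b$. Since soft thresholding is $1$-Lipschitz, in general
\[
|\widetilde b-b|\le\min(|b|,2V)+\big(|\widehat b-b|-V\big)_+ .
\]
If $\varrho_A\le\bar\rho$, all the words of $A$ are $\bar\rho$-light. By Lemma~\ref{lem:light}(i), both $G_{\varrho_A}(A)$ and $G_\rho(A)$ are at most $G_{\bar\rho}(A)\le Cn\Psi$. Therefore
\[
|\widetilde b-b|\le2n^2\min(|b|,\sigma)+Cn^3\Psi .
\]
If $\varrho_A>\bar\rho$, then $G_\rho(A)\le G_{\varrho_A}(A)$, and \eqref{eq:good} gives $|\widehat b-b|\le V$. No word of $A$ is $\bar\rho$-light, so \eqref{eq:b} and Lemma~\ref{lem:light}(ii) give $|\widetilde b-b|\le|b|\le Cn\Psi$.

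There are at most $Cn^{d+3}$ pairs $(A,l)$. Summing these bounds and using \eqref{eq:sum} proves \eqref{eq:oracle}.

\emph{Step 4: regularity.} Since $\min_i\beta_i\ge1/\alpha>\gamma$, \eqref{eq:taylor} gives $|\nu_\theta(\varphi^*)-\nu_\theta(x)|\le CN^{-\gamma}\le C\Phi_n$. It remains to show that $\min(|b|,\sigma)\le C\varepsilon_n(\theta)$ for each pair $(A,l)$. Put $t=2^{-|l|/\alpha}\le1$, so that $\sigma=\theta(A)(t^\alpha N_A)^{-1/2}$. For every $y>0$,
\begin{equation}\label{eq:min}
\min\{t,(t^\alpha y)^{-1/2}\}\le y^{-\gamma}.
\end{equation}

Under (R2), $\|\varphi_l\|_*\le Ct$ by \eqref{eq:taylor}, and hence $|b|\le C\theta(A)\rho^kt$. Using \eqref{eq:min} with $y=\rho^{2k}N_A$ gives $\min(|b|,\sigma)\le C\Phi_n$.

Under (R1), \eqref{eq:taylor} and \eqref{eq:bias} with $k=n$ give $|\EE\varphi_l(X_u)|\le C(t+\rho^n)$ for all $u\in\GG_n$. With \eqref{eq:b}, this yields $|b|\le C\theta(A)\min(\rho^k,t)+C\rho^n$. Using \eqref{eq:min} with $y=N_A$ gives $\min(|b|,\sigma)\le C\Phi_n+C\Psi$. This proves \eqref{eq:upper}.
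\end{proof}

\subsection{The lower bound}

For $w,w'\in\{0,1\}^m$, let $\operatorname{dist}(w,w')=\max\{i:w_i\ne w'_i\}$, with the value $0$ if $w=w'$. Suppose that two cells lie $m$ generations below the same cell and that their histories begin with $w$ and $w'$. Their last common ancestor is then $\operatorname{dist}(w,w')$ generations above them. For a nonempty $B\subset\{0,1\}^m$, put
\[
\Gamma(B)=\max_{w\in B}\sum_{w'\in B}\rho^{2\operatorname{dist}(w,w')}.
\]
Declare each cell other than the root \emph{renewed} with probability $1-\rho$, independently. Call $u$ \emph{active} if its ancestor $v$ at $m$ generations above is renewed, none of the $m$ cells of the path $(v,u]$ is renewed, and $\bar u|m\in B$. We call $v$ the \emph{seed} of $u$.

\begin{lem}\label{lem:perc}
Let $n'\ge m$, and let $\mathcal A,\mathcal A'$ be two independent copies of the set of active cells in $\TT_{n'}$. If $a\ge0$ and $a\Gamma(B)\le1/2$, then
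\[
\EE\big[(1+a)^{|\mathcal A\cap\mathcal A'|}\big]\le\exp\big(4a\,2^{n'-m}|B|\rho^{2m}\big).
\]
\end{lem}

\begin{proof}
The left side equals $\sum_Fa^{|F|}\PP(F\subset\mathcal A)^2$, where $F$ ranges over the sets of cells which can be active. Split $F$ according to the seed $v\in\TT_{n'-m}$, and identify each part $F_v$ with a subset of $B$. Let $e(F_v)$ be the number of cells in the union of the paths $(v,u]$, $u\in F_v$.

If two paths with different seeds meet, then one of the seeds lies on the other path. It would have to be both renewed and not renewed, so $\PP(F\subset\mathcal A)=0$. In all cases, therefore, $\PP(F\subset\mathcal A)\le\prod_v\rho^{e(F_v)}$. The left side is thus at most
\[
\Big(\sum_{F\subset B}a^{|F|}\rho^{2e(F)}\Big)^{|\TT_{n'-m}|}.
\]
For distinct words $w^1,\dots,w^q$, adding the paths one at a time shows that
\[
e(\{w^1,\dots,w^q\})=m+\sum_{i=2}^q\min_{i'<i}\operatorname{dist}(w^{i'},w^i).
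\]
When $w^1,\dots,w^{i-1}$ are fixed, the sum of $\rho^{2\min_{i'<i}\operatorname{dist}(w^{i'},w^i)}$ over $w^i\in B$ is at most $(i-1)\Gamma(B)$. Consequently
\[
\sum_{|F|=q}\rho^{2e(F)}\le\frac{(q-1)!}{q!}\,|B|\rho^{2m}\Gamma(B)^{q-1},
\]
and $\sum_{F\subset B}a^{|F|}\rho^{2e(F)}\le1+2a|B|\rho^{2m}$. We conclude with $|\TT_{n'-m}|\le2^{n'-m+1}$.
\end{proof}

\begin{prop}\label{prop:two}
There is $L_0(\beta,d)$ such that the following holds for $M\ge3$ and $L\ge L_0$. Let $0\le j\le k\le n$, $m=k-j$, and let $B\subset\{0,1\}^m$ be nonempty. Let $t,\lambda,\delta\in(0,1]$ satisfy $(j+1)t\le2$ and $\lambda\rho^{(\kappa-2)k/\alpha}\le\delta$. Put $a=t^2\lambda^2\delta^\alpha$ if $j=0$, and $a=t^2$ if $j\ge1$. If
\begin{equation}\label{eq:cond}
a\Gamma(B)\le\tfrac12\qquad\text{and}\qquad a\,2^{n-k}|B|\rho^{2m}\le\tfrac18,
\end{equation}
then $\Rr_n(\theta)\ge c\,t\lambda\rho^k\theta_j(B)$ and $\Rr_n^\obs(\theta)\ge c\,n^{-1}t\lambda\rho^k\theta_j(B)$.
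\end{prop}

\begin{proof}
Fix a smooth density $g$ with compact support in $D$, equal to a constant $g_*\in(0,1]$ on $x+[-1/2,1/2]^d$. Fix a smooth function $\psi_0$ supported in $[-1/2,1/2]^d$, with $\int\psi_0=0$, $\psi_0(0)>0$ and $|\psi_0|\le g_*$. Let
\[
\psi(y)=\lambda\,\psi_0\Big(\frac{y_1-x_1}{\delta^{1/\beta_1}},\dots,\frac{y_d-x_d}{\delta^{1/\beta_d}}\Big).
\]
Then $|\psi|\le g$ and $\int\psi^2/g\le\lambda^2\delta^\alpha$. The H\"older constants of $(\delta/\lambda)\psi$ are those of $\psi_0$. So we can choose $L_0\ge\max(1,2\|g\|_\infty)$, depending only on $(\beta,d)$, such that
\begin{equation}\label{eq:holder}
g+s\psi\in\Sigma(\beta,L_0)\qquad\text{whenever }|s|\le\min(1,\delta/\lambda).
\end{equation}

\emph{Step 1: two partly observed models.} They are indexed by $\iota\in\{0,1\}$. A cell carries a trait and a \emph{label}. The label consists of a \emph{memory} $z$, which is a word of length at most $m$ or a symbol $\partial$, and of a \emph{register} $(S_0,\dots,S_j)\in\{0,\pm1\}^{j+1}$. The \emph{blank} label has memory $\partial$ and a zero register. The root is blank and has trait $x$. Given the label of their mother, the two daughters are independent, and daughter $i$ is generated as follows.
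\begin{enumerate}
\item With probability $1-\rho$ it is renewed, and its memory is the empty word. Otherwise its memory is $iz$ if $z$ is a word with $|z|<m$, and $\partial$ if not. Its memory belongs to $B$ exactly when it is active.
\item It draws a sign $S_0'\in\{\pm1\}$, with mean $\iota t$ if it is active and mean $0$ otherwise.
\item Independently, its register is $(S_0',S_0,\dots,S_{j-1})$ with probability $\rho$. Otherwise it is \emph{erased} to $(S_0',0,\dots,0)$.
\item Its trait has density $g+S_j'\psi$, where $S_j'$ is the last entry of its register.
\end{enumerate}

To check Assumption~\ref{hyp:erg}, run two copies from different states along a word of length $q\ge1$, using the same randomness. Their final states can differ only in three cases. The first is that there is no renewal, and the second is that there is no erasure; each has probability $\rho^q$. The third is that, for one of the last $j+1$ steps, say step $i$, there is no renewal up to step $i$, the signs differ at step $i$, and there is no erasure afterwards. For a given $i$ this has probability at most $\rho^i(t/2)\rho^{q-i}$. The total is at most $(2+(j+1)t/2)\rho^q\le3\rho^q$.

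At equilibrium along $\omega$, the ancestor $j$ generations above the current cell is active with probability $(1-\rho)\rho^m\one_B(\omega_{j+1},\dots,\omega_k)$. Its sign survives in the register with probability $\rho^j$. Therefore
\begin{equation}\label{eq:nuomega}
\nu_\omega=g+\iota\,t(1-\rho)\rho^k\,\one_B(\omega_{j+1},\dots,\omega_k)\,\psi .
\end{equation}
Each $p_i(\xi,\cdot)$ has the form $g+s\psi$ with $|s|\le1$, so Assumption~\ref{hyp:dens} holds. The condition on $\delta$ reads $\lambda\rho^k\le\delta$ under (R1) and $\lambda\le\delta$ under (R2). By \eqref{eq:holder} and \eqref{eq:nuomega}, both models belong to $\Mm$. Their values of $\nu_\theta(x)$ differ by $(1-\rho)\psi_0(0)\,t\lambda\rho^k\theta_j(B)$.

\emph{Step 2: the two models are close.} Suppose that $j=0$. Given the active set $\mathcal A$, the traits of the cells other than the root are independent, with densities $g+\iota t\one_{\mathcal A}(u)\psi$. For $\iota=0$ they are i.i.d. Writing the square of the likelihood ratio with two copies of $\mathcal A$, we find that its mean under $\iota=0$ is
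\[
\EE\Big[\Big(1+t^2\int\psi^2/g\Big)^{|\mathcal A\cap\mathcal A'|}\Big]\le\EE\big[(1+a)^{|\mathcal A\cap\mathcal A'|}\big].
\]
Suppose that $j\ge1$. The traits in $\TT_n$ are obtained from the signs drawn in $\TT_{n-j}$ by steps (3) and (4). These steps involve neither $\iota$ nor the renewals, so it is enough to compare the laws of the signs. For these, the second moment of the likelihood ratio is $\EE[(1+t^2)^{|\mathcal A\cap\mathcal A'|}]$, with the active sets restricted to $\TT_{n-j}$.

In both cases Lemma~\ref{lem:perc} with $n'=n-j$, together with \eqref{eq:cond}, bounds the chi-square divergence by $e^{1/2}-1<1$. The total variation distance is thus at most $1/2$. Le Cam's two-point inequality \cite[Chapter 2]{Tsybakov} gives the bound on $\Rr_n(\theta)$.

\emph{Step 3: two families of fully observed models.} Let $\mathcal Z$ be the finite set of labels, and let $I=8|\TT_n|^2$. Fix $I|\mathcal Z|$ disjoint unit cubes outside $D$, and a bijection $\pi$ from $\mathcal Z\times\{1,\dots,I\}$ onto the set of these cubes. A point of the cube $\pi(\zeta,i)$ is \emph{decoded} as the label $\zeta$. Every other point of $\RR^d$ is decoded as the blank label.

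Place the root at $x$. The two daughters of a cell act independently. Each draws a label $\zeta$ by steps (1) to (3), starting from the decoded position of its mother. With probability $1/n$, independently, it is \emph{displayed}, and its position is drawn by step (4). Otherwise it is placed uniformly in the cube $\pi(\zeta,I_u)$, where the indices $I_u$ are i.i.d.\ and uniform on $\{1,\dots,I\}$.

For each $\pi$ and $\iota$, the positions form a BMC on $\RR^d$ with transition densities bounded by $L_0$. The coupling of Step 1 is still valid, since a display gives the same decoded label to both copies. A signal now reaches a cell only if its $k$ nearest strict ancestors are not displayed. On $D$, formula \eqref{eq:nuomega} becomes
\[
\nu_\omega=\frac1n\Big(g+\iota\,t(1-\rho)\rho^k(1-1/n)^k\,\one_B(\omega_{j+1},\dots,\omega_k)\,\psi\Big),
\]
and each $p_i(\xi,\cdot)$ has the form $(g+s\psi)/n$ with $|s|\le1$. All these models belong to $\Mm^\obs$. The value $\nu_\theta(x)$ does not depend on $\pi$. Since $(1-1/n)^k\ge1/4$, its values for $\iota=0$ and $\iota=1$ differ by at least $c\,n^{-1}t\lambda\rho^k\theta_j(B)$.

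\emph{Step 4: the labels remain hidden.} Choose $\pi$ uniformly at random, and let $\mathbf P_\iota$ be the resulting law of the positions in $\TT_n$. Let $\mathbf Q_\iota$ be the joint law of the set of displayed cells and of their positions.

With probability at least $7/8$ the indices $I_u$, $u\in\TT_n$, are all distinct. This event is independent of the labels, the displays and the displayed positions. Given the event and all these variables, the cells which are not displayed occupy uniform points in uniformly chosen distinct cubes. This conditional law depends neither on the labels nor on $\iota$. Hence
\[
d_{\rm TV}(\mathbf P_0,\mathbf P_1)\le d_{\rm TV}(\mathbf Q_0,\mathbf Q_1)+1/8 .
\]
Now condition on the set of displayed cells, whose law does not depend on $\iota$. The argument of Step 2 applies to the displayed positions, with $\mathcal A$ replaced by a subset, because displays can only prevent a memory from reaching $B$. This can only decrease the bound on the second moment. Thus $d_{\rm TV}(\mathbf Q_0,\mathbf Q_1)\le1/2$ and $d_{\rm TV}(\mathbf P_0,\mathbf P_1)\le5/8$. The maximal mean squared error is at least its average over $\pi$, so the two-point inequality for $\mathbf P_0$ and $\mathbf P_1$ gives the bound on $\Rr_n^\obs(\theta)$.
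\end{proof}

A set $A$ which attains the maximum defining $\varepsilon_n(\theta)$ may have a large $\Gamma(A)$. We show that its maximality allows us to remove the words responsible for this.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Only the first inequality remains to be proved. If $\varepsilon_n(\theta)=\Phi_n$, let $(k,A)$ attain the maximum in \eqref{eq:Phi}, and set
\[
j=0,\qquad s=\min\{1,(\rho^{\kappa k}N_A)^{-\gamma}\},\qquad a_0=s^{2+\alpha}\rho^{(\kappa-2)k}.
\]
Otherwise, let $(j,k,A)$ attain the maximum in \eqref{eq:Psi} for $\varrho=\rho$, and set
\[
s=\min\{1,(\rho^{2(k-j)}2^{n-k}|A|)^{-1/2}\},\qquad a_0=s^2 .
\]
In both cases, with $m=k-j$,
\begin{equation}\label{eq:a0}
\varepsilon_n(\theta)=s\rho^k\theta_j(A),\qquad a_0\le1,\qquad a_0\,2^{n-k}|A|\rho^{2m}\le1 .
\end{equation}

Let $q$ be the smallest integer with $\rho^q\le1/(2n)$, and let $H=(2/\rho^2)^q\le(2n/\rho)^{2+\Delta}$. For $1\le i\le m$ and $|z|=m-i$, let $n_z$ be the number of words of $A$ which end with $z$. Let $C_i$ be the set of these $z$ for which $a_0\rho^{2i}n_z>H$. By \eqref{eq:a0},
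\begin{equation}\label{eq:Ci}
|C_i|\le a_0\rho^{2i}|A|/H\le2^{k-q-n}\rho^{-2(m-i-q)} .
\end{equation}
Suppose that $C_i$ is nonempty. Then \eqref{eq:Ci} forces $m-i\ge q$. Let $C_i'$ be obtained by deleting the last $q$ letters of each word of $C_i$. The triple $(j+i,k-q,C_i')$ is admissible in \eqref{eq:Psi}. Since $|C_i'|\le|C_i|$, \eqref{eq:Ci} shows that the corresponding minimum is $\rho^{k-q}$. Therefore
\[
\theta_{j+i}(C_i)\le\theta_{j+i}(C_i')\le\rho^{q-k}\varepsilon_n(\theta)\le\frac{\theta_j(A)}{2n}.
\]
Let $B$ be the set of words of $A$ which do not end with a word of any $C_i$. Then $\theta_j(B)\ge\theta_j(A)/2>0$, and
\[
a_0\Gamma(B)\le a_0+\max_{w\in B}\sum_{i=1}^ma_0\rho^{2i}\,n_{(w_{i+1},\dots,w_m)}\le(n+1)H .
\]

Put $\tau=1/(3n\sqrt H)\ge c\,n^{-2-\Delta/2}$. We apply Proposition~\ref{prop:two} to $B$, with
\[
(t,\lambda,\delta)=\big(\tau,\ s,\ s\rho^{(\kappa-2)k/\alpha}\big)\ \text{ in the first case},\qquad(t,\lambda,\delta)=(\tau s,1,1)\ \text{ in the second}.
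\]
In both cases $a=\tau^2a_0$, $t\lambda=\tau s$ and $(j+1)t\le2$. Condition \eqref{eq:cond} follows from \eqref{eq:a0} and the bound on $\Gamma(B)$. We obtain
\[
\Rr_n^\obs(\theta)\ge c\,n^{-1}\tau s\rho^k\theta_j(B)\ge c\,n^{-3-\Delta/2}\varepsilon_n(\theta).\qedhere
\]
\end{proof}

\subsection{The explicit rates}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
By Theorem~\ref{thm:lower}, it is enough to evaluate $\varepsilon_n(\theta)$ for $\theta=\theta^{(p)}$.

\emph{Upper bound.} Let $r=\min(\gamma,r_\kappa(p))$ and $q=1/(1-r)$. Then $1/r\ge\kappa+D_q(p)/\log(1/\rho)$. For $A\subset\{0,1\}^k$, H\"older's inequality gives
\[
\theta(A)\le|A|^r\Big(\sum_{|w|=k}\theta(w)^q\Big)^{1/q}=\big(e^{kD_q(p)}N_A/N\big)^r .
\]
Since $\min(1,y^{-\gamma})\le y^{-r}$ for $y>0$, each term of \eqref{eq:Phi} is at most
\[
N^{-r}\big(\rho^{1-\kappa r}e^{rD_q(p)}\big)^k\le N^{-r}.
\]
We have $\theta_j=\theta$. So a term of $\Psi_n(\rho)$ is $\rho^j$ times a term of \eqref{eq:Phi} in which $(n,k,\gamma,\kappa)$ is replaced by $(n-j,k-j,1/2,2)$. The same argument, with the same $r$, bounds it by $\rho^j2^{-(n-j)r}\le\max(N^{-r},\rho^n)$.

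\emph{Lower bound.} By \eqref{eq:trivial}, $\varepsilon_n(\theta)\ge\max(N^{-\gamma},\rho^n)$. Now let $r=r_\kappa(p)$, $q=1/(1-r)$ and $p_*=p^q/(p^q+(1-p)^q)$. Let $J_p$ and $J$ be the Kullback--Leibler divergences of the $p_*$-coin from the $p$-coin and from the fair coin. A direct computation gives $J_p=r(J-D_q(p))$. With \eqref{eq:r}, this becomes
\[
J_p+\log(1/\rho)=r\big(J+\kappa\log(1/\rho)\big).
\]
Let $k=\lceil\log N/(J+\kappa\log(1/\rho))\rceil$, so that $e^{-kJ_p}\rho^k\ge cN^{-r}$. If $k>n$, then $\rho^n\ge cN^{-r}$ and we are done. Otherwise let $A$ be the set of words of length $k$ with $\lfloor kp_*\rfloor$ ones. By Stirling's formula, $\theta(A)\ge ck^{-1}e^{-kJ_p}$ and $N_A\le CNe^{-kJ}$; these bounds are trivial for $p\in\{0,1\}$. Hence $\rho^{\kappa k}N_A\le C$ and $\Phi_n\ge cN^{-r}/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pole}]
For a point mass, the maxima in \eqref{eq:Phi} and \eqref{eq:Psi} are attained at single words, and their values do not depend on the lineage. We may therefore use Corollary~\ref{cor:bern} with $p=1$. Here $r_\kappa(1)=1/(\kappa+\Delta)$ and $\rho^n=N^{-1/\Delta}\le N^{-r_\kappa(1)}$, which gives the first assertion.

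Assume (R1), and let $\omega$ be the lineage. Put $r=1/(2+\alpha+\Delta)$ and $k=\lceil nr\Delta\rceil\le n$. Since $\rho^\Delta=1/2$,
\[
cN^{-r}\le\rho^k\le N^{-r},\qquad c\le2^{n-k}\rho^{(2+\alpha)k}\le1 .
\]
Proposition~\ref{prop:BV} with $h_i=\rho^{k/\beta_i}$ gives $\Rr_n(\theta)\le CN^{-r}$ for large $n$, and $\Rr_n(\theta)\le L$ covers the other $n$. Proposition~\ref{prop:two} with $j=0$, $B=\{\omega|k\}$, $t=1/3$, $\lambda=1$ and $\delta=\rho^k$ gives $\Rr_n(\theta)\ge cN^{-r}$, because $\Gamma(B)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
If $\mathsf h=\log2$, then $\theta=\theta^{(1/2)}$, the unique shift-invariant law of maximal entropy, and Corollary~\ref{cor:bern} applies. Otherwise let $0<J<\log2-\mathsf h$, and put $A_k=\{w\in\{0,1\}^k:2^k\theta(w)\ge e^{kJ}\}$. Then $|A_k|\le2^ke^{-kJ}$, and
\[
k(\log2-\mathsf h)+o(k)=\sum_{|w|=k}\theta(w)\log(2^k\theta(w))\le kJ+k\,\theta(A_k)\log2 .
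\]
So $\liminf_k\theta(A_k)>0$. Take $k=\lceil\log N/(J+\kappa\log(1/\rho))\rceil$ with $n$ large. If $k\le n$, then $\rho^{\kappa k}N_{A_k}\le1$ and $\Phi_n\ge c\rho^k$. If $k>n$, then $\Psi_n(\rho)\ge\rho^n\ge\rho^k$. In both cases
\[
\varepsilon_n(\theta)\ge cN^{-1/(\kappa+J/\log(1/\rho))}.
\]
Apply Theorem~\ref{thm:lower} and let $J$ increase to $\log2-\mathsf h$. Under (R1) we have $\kappa=1/\gamma$, so the exponent obtained is strictly smaller than $\gamma$.
\end{proof}

\end{document}
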